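# Limits of the fast calculation of time-optimal jerk segments for systems with several oscillatory modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jerk segment takes a jerk-limited slider from rest to a prescribed acceleration in minimum time and leaves the oscillatory modes of the machine in equilibrium. For one mode, Auer and Woittennek calculate it by a line search with a fixed number of steps, and they leave the extension to several modes open. This paper determines how far an extension can go if the effort is to be polynomial in the number of digits of the data and of the result. The transition time can be calculated in polynomial time for one oscillatory mode, damped or not, and for two undamped modes. Its calculation is #P-hard for two modes if damping is allowed, and for three undamped modes. The hard instances last exponentially many periods, have very light or no damping, and require high accuracy. The proof makes the negative jerk sections count the solutions of a quadratic congruence.

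**Note to Practitioners.** A planner running on a controller should have a calculation time that is known in advance. Unless P = NP, no planner for two modes can combine arbitrary accuracy, unrestricted parameters and an effort polynomial in the word length. A guarantee has to restrict something, such as the number of periods per segment. The result does not say that segments of a few periods are difficult.

**Keywords:** Motion planning, time-optimal control, computational complexity

## I. Introduction

Fast positioning machines excite their own frames, and the remaining oscillation limits their accuracy. Auer and Woittennek [1] avoid this oscillation by assembling motions from time-optimal transitions between acceleration levels, called jerk segments. The main attraction of their method is its predictable effort: each step of a binary search yields one more digit of the transition time. Their model has one mode, and they name several eigenfrequencies as a subject for further research. It is shown here that a second mode already creates an obstacle for every algorithm.

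### A. Related work

Input shapers [2] extend to several modes by convolution, but are generally not time-optimal. Explicit time-optimal solutions are known for several transport problems with one undamped mode [3]–[5]. For general linear systems, the minimum time can be found by convex duality and iteration [6], [7]. These methods integrate over the whole motion, and the number of switchings can grow linearly with its duration [8]. In the general case of [1], too, the function used in the line search is built from all negative jerk sections.

Deciding whether the output of an uncontrolled linear system stays nonnegative is NP-hard when the dimension is part of the input [9]. Decidability of reachability with bounded inputs is studied in [10]. No hardness result for approximating the minimum time of a linear system of fixed dimension appears to have been published.

Three known tools are used below: the reduction of Manders and Adleman to quadratic congruences [11], Navot's expansion of Riemann sums with branch singularities [12], and Barvinok's summation over lattice points, in the form given in [13].

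### B. Contribution of this paper

The number of modes at which the calculation becomes hard is determined exactly, with and without damping. Table I summarises Theorems 1 and 2. The lower bound needs only five states, one bounded input and a start from rest. No state constraints are involved.

*Table I. Calculating the transition time to $n$ binary places from rational data written in binary.*

| Number of modes | No damping | Damping allowed |
|---|---|---|
| one | polynomial | polynomial |
| at most two | polynomial | #P-hard |
| at most three | #P-hard | #P-hard |

### C. Organisation of paper

Section II introduces the model. The algorithm is derived in Section III and the lower bound in Section IV. Section V discusses their scope and Section VI concludes. Two auxiliary lemmas are proved in the appendices.

## II. Model and mathematical background

The slider position $z$ drives $m$ modes,
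$$\ddot x_\nu+2\delta_\nu\dot x_\nu+(\delta_\nu^2+\omega_\nu^2)x_\nu=-m_\nu^\star\ddot z,\qquad \nu=1,\dots,m,$$
with $\delta_\nu\ge0$, $\omega_\nu>0$ and $m_\nu^\star\ne0$. The numbers $\lambda_\nu=\delta_\nu+i\omega_\nu$ are distinct. The input $u=z^{(3)}$ is normalised to $|u|\le1$, so the target acceleration becomes $a=a_{\max}/j_{\max}>0$.

The system starts from rest and must end with $\ddot z=a$ and $\dot x_\nu=\ddot x_\nu=0$. Since $\dot x_\nu$ is the response of the oscillator to $u$, these conditions read
$$\int_0^Tu\,dt=a,\qquad \int_0^Tu\,e^{\lambda_\nu t}dt=0\quad(\nu=1,\dots,m).\tag{1}$$
The smallest feasible $T$ is the transition time $t_{\rm f}$. For $m=1$ this is the problem of [1].

**Computational problem:** The rationals $a$, $\delta_\nu/2\pi$ and $\omega_\nu/2\pi$ are given in binary, and $n$ is given in unary. A number within $2^{-n}$ of $t_{\rm f}$ is required. A problem is #P-hard if polynomially many calls to it allow the solutions of any NP problem to be counted in polynomial time. A polynomial algorithm for such a problem would imply P = NP.

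**Dual form:** Let $V$ be the real span of the real and imaginary parts of the $e^{\lambda_\nu t}$. Let $A(T)$ be the largest $a$ for which (1) is feasible. The space $V$ is translation invariant. Hence $L^1$–$L^\infty$ duality gives, for any interval $I$ of length $T$,
$$A(T)=\min_{f\in V}\int_I|1-f|\,dt.\tag{2}$$
Inputs can be scaled down, so $t_{\rm f}=\min\{T:A(T)\ge a\}$. Concatenating inputs, and reusing a minimiser $f$ of (2) on a longer interval, gives
$$A(T)+A(\eta)\le A(T+\eta)\le A(T)+\eta\sup|1-f|,\tag{3}$$
where the supremum is taken over the added piece.

## III. Efficient algorithm for one mode and for two undamped modes

In this section, "poly" denotes a polynomial bound in the length of the data, including any rational arguments and the number of places requested.

### A. Bounds on the switching function

After reversing time, (2) becomes $A(T)=\min_{c\in\mathbb C^m}J_T(c)$ with
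$$J_T(c)=\int_0^T|P_c|\,dt,\qquad P_c(t)=1-\sum_\nu\operatorname{Re}\big(c_\nu e^{-\lambda_\nu t}\big).$$
The exponents $0,-\lambda_\nu,-\bar\lambda_\nu$ have moduli at most $2^{\rm poly}$ and mutual distances at least $2^{-\rm poly}$. Inverting their Vandermonde matrix gives
$$\max_{0\le j\le2m}|P_c^{(j)}(0)|\ge2^{-\rm poly}(1+|c|).\tag{4}$$

For $\tau\le\min(1,T)$, the Taylor polynomial of degree $2m$ therefore has norm at least $2^{-\rm poly}\tau^{2m+1}(1+|c|)$ in $L^1[0,\tau]$. The remainder has norm at most $2^{\rm poly}\tau^{2m+2}(1+|c|)$. A suitable $\tau=2^{-\rm poly}$ yields
$$J_T(c)\ge2^{-\rm poly}(1+|c|).\tag{5}$$

In particular $A(T)\ge2^{-\rm poly}$, and $a\le t_{\rm f}\le\lceil a/A(1)\rceil\le\bar T$ for a known $\bar T=2^{\rm poly}$. For $T\in[a,\bar T]$, every minimiser satisfies $J_a(c)\le J_T(c)\le\bar T$ and so lies in a ball of radius $2^{\rm poly}$. By (3), $A$ is $2^{\rm poly}$-Lipschitz on this interval.

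### B. Summation over the periods

The integral $J_T$ may extend over exponentially many periods. The following lemma, proved in Appendix A, describes the contribution of one period.

**Lemma 1.** *Let $Q\in\mathbb Q[y,s]$ be given by the full list of its coefficients, and put $\Phi(y)=\int_0^1|Q(y,s)|\,ds$. A piecewise polynomial with rational coefficients and breakpoints, within $2^{-n}$ of $\Phi$ on $[0,1]$, can be calculated in polynomial time.*

Let $T$ and $c$ be rational. Rescale time so that the largest frequency is $\omega_1=2\pi$. Braces denote the fractional part.

**Two undamped modes:** Put $\alpha=\omega_2/\omega_1$ and $N=\lfloor T\rfloor$. For integers $k$,
$$P_c(k+s)=1-\operatorname{Re}\big(c_1e^{-2\pi is}+c_2e^{-2\pi i(\{\alpha k\}+\alpha s)}\big).$$

**One mode:** Beyond a time ${\rm poly}/\delta_1$, the integrand can be replaced by $1$ within the tolerance. Thus $\delta_1T\le{\rm poly}$ may be assumed. If $N=\lfloor T\rfloor\ge1$, put $\alpha=1/N$. For $0\le k<N$,
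$$P_c(k+s)=1-e^{-\delta_1N\{\alpha k\}}\operatorname{Re}\big(c_1e^{-\lambda_1s}\big).$$

In both cases the exponents are linear in $(y,s)=(\{\alpha k\},s)\in[0,1]^2$, with polynomially bounded coefficients. Taylor expansion gives a rational polynomial $Q(y,s)$ of polynomial size with any required error $2^{-\rm poly}$. The last incomplete period is treated in the same way, with $Q$ independent of $y$.

It remains to calculate $\sum_{0\le k<N}\Phi(\{\alpha k\})$. On each piece $[y_1,y_2)$ from Lemma 1, this is the sum of a polynomial in $\alpha k-k'$ over the integer points $(k,k')$ with
$$0\le k<N,\qquad y_1\le\alpha k-k'<y_2.$$
In fixed dimension, a polynomial can be summed over the integer points of a rational polytope in time polynomial in the input length and the degree [13, Lemma 3.1 and proof of Lemma 3.3]. Hence $J_T(c)$ can be approximated in polynomial time.

### C. Line search

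A convex function that can be approximated in polynomial time can also be approximately minimised over a ball in polynomial time [14, Theorem 4.3.13]. This provides $A(T)$ and a nearly optimal $c$.

Given $\eta$, calculate $A(T)$ with an error below $A(\eta)$, which (5) permits. By (3), a result of at least $a$ implies $t_{\rm f}\le T+\eta$, and a smaller result implies $t_{\rm f}\ge T-\eta$. Bisection on $[a,\bar T]$ therefore locates $t_{\rm f}$. By the Lipschitz bound, the final $T$ can also be made to satisfy $|A(T)-a|\le2^{-n}$.

An input is obtained as well. Take $c$ in the above ball with $J_T(c)\le A(T)+\eta^2$. In reversed time, let $u=\operatorname{sign}P_c$ and let $u^*$ attain $A(T)$. Then $\int|P_c||u-u^*|=J_T(c)-A(T)$, so
$$\|u-u^*\|_1\le\eta+2\operatorname{meas}\{t\in[0,T]:|P_c(t)|\le\eta\}.$$
Apply (4) to the translates of $P_c$. Since all derivatives up to order five are at most $2^{\rm poly}$, the interval $[0,T]$ splits into $2^{\rm poly}$ pieces, on each of which some derivative of order $j\le4$ stays above $2^{-\rm poly}$ in modulus. A bound $|P^{(j)}|\ge\varrho$ with $j\ge1$ confines $|P|\le\eta$ to measure $O((\eta/\varrho)^{1/j})$, and for $j=0$ and $\eta<\varrho$ this set is empty. Thus $\|u-u^*\|_1\le2^{\rm poly}\eta^{1/4}$, with a factor independent of $\eta$. The following has been proved.

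**Theorem 1.** *For one mode with $\delta_1\ge0$, and for two undamped modes, a number $T$ with $|T-t_{\rm f}|\le2^{-n}$ can be calculated in polynomial time. So can a vector $c$ such that $\operatorname{sign}P_c(T-t)$ is within $2^{-n}$ in $L^1[0,T]$ of an admissible input satisfying (1) for an acceleration within $2^{-n}$ of $a$.*

## IV. Lower bound for two modes with damping and for three undamped modes

The starting point is a counting version of [11], proved in Appendix B.

**Lemma 2.** *Given integers $0\le r<b$ and a positive multiple $H$ of $8$, all in binary, it is #P-hard to count the odd $\ell\in(0,H)$ with $\ell^2\equiv r\pmod b$.*

**Outline of the construction:** The first mode confines the negative jerk to short pulses near integer times. The other modes decide, through a slowly varying envelope, which integers carry a pulse. The pulses come in bursts, and $A(T)$ contains a small term that depends on the edges of the bursts modulo one. These edges are placed on a parabola, so that the term reveals the count.

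### A. The instances

Let $K$ be an even integer and $X$ an integer with $1\le X\le\sqrt K$. Throughout, $K$ exceeds a sufficiently large absolute constant, and all implied constants are absolute. Two tuning parameters $(p,q)$ range over a fixed closed disc $\mathcal P\subset(0,\infty)^2$, specified in Section IV-B. Put
$$M=K^{10},\quad d=\frac{2\pi}M,\quad \xi=K^{-3},\quad \varepsilon=\frac{q\xi}X,$$
$$N=(X-\xi)M\in\mathbb Z,\quad L=N+p\xi,\quad I=[-L,L],\quad T=2L.$$
The two cases of Table II are treated together.

*Table II. Modes and notation.*

| | Damped case | Undamped case |
|---|---|---|
| $\lambda_1$ | $2\pi i$ | $2\pi i$ |
| $\lambda_2$ | $4\pi i+(\varepsilon+i)d$ | $(4\pi+d)i$ |
| $\lambda_3$ | none | $(6\pi+(2+\varepsilon)d)i$ |
| $F(t)$ | $(\cos2\pi t,\operatorname{Re}e^{\lambda_2t},\operatorname{Im}e^{\lambda_2t})$ | $(\cos2\pi t,\cos\omega_2t,\cos\omega_3t)$ |
| $\psi(\theta)$ | $(1,e^{\varepsilon\theta}\cos\theta,e^{\varepsilon\theta}\sin\theta)$ | $(1,\cos\theta,\cos((2+\varepsilon)\theta))$ |
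| $c^0$ | $(0,-1/\sqrt2,-1/\sqrt2)$ | $(0,-1,0)$ |
| $\chi$ | $\pi/4$ | $\pi/2$ |
| $\ell_j$ | $4j+3$ | $2j+1$ |

Note that $F(k)=\psi(kd)$ for integers $k$. For $c=(c_0,c_1,c_2)\in\mathbb R^3$, define the envelope $g_c=c\cdot\psi$. On $|\theta|\le2\pi X$,
$$g_c(\theta)=\sin(\theta-\chi\ell_0)+O(|c-c^0|+\xi),\tag{6}$$
and the same holds for any fixed number of derivatives.

Let $c$ lie in a small fixed closed ball $\mathcal C$ about $c^0$. Then $g_c$ is positive on $2X$ intervals, the *bursts*. Their edges $\theta_j(c)$, $-2X\le j<2X$, are simple zeros near $\chi\ell_j$ and are $O(1)$-Lipschitz in $c$. Even $j$ are left edges. Near $\theta=\pm2\pi X$, one has $g_c\le-1/2$.

With $y_+=\max(y,0)$, define
$$S(c)=\frac1{2XM}\sum_{|k|\le N}g_c(kd)_+^{3/2},\qquad S_0(c)=\frac1{4\pi X}\int_{-2\pi X}^{2\pi X}g_c(\theta)_+^{3/2}d\theta.$$
The burst $[\theta^-,\theta^+]\subset[2\pi x,2\pi(x+1)]$ contributes $\Sigma(c,\varepsilon,\varepsilon x)$ to the integral, where $\Sigma$ does not depend on $K$ or $X$. The substitution $\theta=\theta^-+(\theta^+-\theta^-)\sin^2s$ makes the integrand periodic in $s$ and analytic in all variables. Hence $\Sigma$ is analytic near $(c^0,0,0)$. Three facts follow.

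1. The derivatives of $S_0$ in $c$ up to order two are bounded, $\partial S_0/\partial c_0\asymp1$, and $\partial_q\nabla S_0=O(\xi)$.
2. The function $S_0$ is uniformly strongly convex on $\mathcal C$. Indeed, each burst contributes $\frac34\int\psi\psi^{\mathsf T}g_c^{-1/2}$ to the Hessian of the integral, and the components of $\psi$ are linearly independent at $\varepsilon=0$.
3. Both $S_0$ and $\nabla S_0$ can be calculated within $O(M^{-4})$ in time polynomial in $\log K$. For one burst, the trapezoidal rule in $s$ converges geometrically. Interpolation in $x$ at 14 equidistant points of $[-X,X]$ has error $O(\xi^{14})$, and the interpolating polynomial is summed in closed form.

### B. Tuning the parameters

The target of a jerk segment is determined by the modes, so the minimiser in (2) cannot be prescribed directly. It is steered through $p$ and $q$. Let $|c^*-c^0|=O(\xi)$ and put
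$$\beta=\int_I\cos2\pi t\,dt=\frac{\sin2\pi p\xi}\pi,\quad B=\frac1\beta\int_IF\,dt,\quad \Lambda=\frac{\partial S_0}{\partial c_0}(c^*),\quad G=\frac{\nabla S_0(c^*)}\Lambda.$$
The aim is $B=G$. Both vectors have first component $1$, which is omitted until (7).

One has $\int_Ie^{\lambda t}dt=2\sinh(\lambda L)/\lambda$. Modulo $2\pi i$ and up to $O(\xi^2)$, the product $\lambda_2L$ equals $2\pi\xi(2ip+q-i)$ in the damped case. In the undamped case, $\lambda_2L$ and $\lambda_3L$ equal $2\pi i\xi(2p-1)$ and $2\pi i\xi(3p+q-2)$. Therefore $B=B^0+O(\xi)$ in $C^1(\mathcal P)$, where, respectively,
$$B^0=\Big(1-\frac1{2p},\,-\frac q{2p}\Big),\qquad B^0=\Big(1-\frac1{2p},\,1-\frac{2-q}{3p}\Big).$$

The vector $G$ is the mean of $\psi$ with weight $(g_{c^*})_+^{1/2}$. Thus $G=G^0+O(\xi)$, where, respectively,
$$G^0=\Big(-\frac\rho{\sqrt2},-\frac\rho{\sqrt2}\Big),\qquad G^0=\Big(-\rho,\frac15\Big),\qquad \rho=\frac{\int_0^\pi\sin^{3/2}}{\int_0^\pi\sin^{1/2}}.$$
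The value $1/5$ follows from $\int_0^\pi\sin^{5/2}=\frac35\int_0^\pi\sin^{1/2}$.

In the damped case, $B^0=G^0$ is solved by $p=1/(2+\sqrt2\rho)$ and $q=\sqrt2\rho p$. In the undamped case it is solved by $p=1/(2+2\rho)$ and $q=2-12p/5$. Both solutions are positive, and the Jacobian of $B^0$ is regular there. Let $\mathcal P$ be a small disc about this solution.

The map $(p,q)\mapsto(B^0)^{-1}(G-B+B^0)$ sends $\mathcal P$ into itself and contracts with factor $O(\xi)$. Its fixed point satisfies $B=G$ and is $O(1)$-Lipschitz in $c^*$. A bounded number of iterations gives rational $p,q$ with $O(\log K)$ digits within $O(M^{-4})$ of it. The resulting instance has rational data and satisfies
$$\Lambda B=\nabla S_0(c^*)+O(M^{-4}).\tag{7}$$
It is called *tuned to* $c^*$.

### C. Contribution of the edges

The difference $S-S_0$ is given by the leading term of Navot's expansion [12], derived here with a uniform error. Define
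$$Z(y)=\Gamma(5/2)\sum_{k\ne0}(2\pi ik)^{-5/2}e^{2\pi iky}.$$
This function is Lipschitz and has period one. By Hurwitz's formula [15, Theorem 12.6], it equals the Hurwitz zeta function $\zeta(-3/2,y)$ on $(0,1]$. Hence
$$Z(y)=y_+^{3/2}+\zeta(-3/2,1+y)\qquad(|y|\le3/4),\tag{8}$$
where the last term is smooth.

Let $E(y)=y_+^{3/2}e^{-y}$, whose Fourier transform is $\Gamma(5/2)(1+i\omega)^{-5/2}$. Restrict $g_c^{3/2}$ to one burst, extend it by zero, and subtract
$$|g_c'(\theta^-)|^{3/2}E(\theta-\theta^-)+|g_c'(\theta^+)|^{3/2}E(\theta^+-\theta).$$
The remaining singularities have order $5/2$, so the remainder has a third derivative of bounded $L^1$ norm. The transform of the burst is therefore
$$\Gamma(5/2)\sum_\pm|g_c'(\theta^\pm)|^{3/2}(\mp i\omega)^{-5/2}e^{-i\omega\theta^\pm}+O(|\omega|^{-3}).$$
Poisson summation with step $d$, followed by summation over the bursts, gives uniformly on $\mathcal C$
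$$S=S_0+R+O(M^{-3}),\qquad R(c)=\frac{d^{5/2}}{4\pi X}\sum_j|g_c'(\theta_j)|^{3/2}Z(y_j),\tag{9}$$
where $y_j=-(-1)^j\theta_j(c)/d$. The Lipschitz constant of $R$ is $O(M^{-3/2})$.

### D. Calculating the largest acceleration

Put $\kappa=2\sqrt2/(3\pi)$ and $h=\beta/(4\kappa\Lambda XM)\asymp K^{-13}/X$.

**Lemma 3.** *For an instance tuned to $c^*$,*
$$T-A(T)=\beta+\frac{\beta h^2}\Lambda\Big[\tfrac12S_0(c^*)-R(c^*)+O(K^{-26})\Big].\tag{10}$$
*Moreover, (2) has a minimiser with $|f|\le2$ on $[-L-1,L+1]$.*

*Proof.* By (2), $T-A(T)$ is the maximum over $V$ of the concave functional
$$D(f)=\int_If-2\int_I(f-1)_+.$$
Consider $f_c=\cos2\pi t+h^2c\cdot F$ with $c\in\mathcal C$. The function $F$ and its first two derivatives are bounded on $[-L-2,L+2]$. For an integer $k$ and $|s|\le1/2$, it follows that $f_c(k+s)<1$ unless $s=O(h)$. In that range,
$$f_c(k+s)-1=h^2g_c(kd)-2\pi^2(s-s_k)^2+O(h^4),\qquad s_k=O(h^2).$$
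The positive part has integral $\kappa h^3g_c(kd)_+^{3/2}+O(h^5)$. Also $f_c<1$ within distance one of $\pm L$, because the envelope is at most $-1/2$ there. Summing over $k$ and using (7) and (9) gives
$$D(f_c)=\beta+\frac{\beta h^2}\Lambda\Big[c\cdot\nabla S_0(c^*)-S_0(c)-R(c)+O(K^{-26})\Big].$$

Since $S_0$ is homogeneous of degree $3/2$, the bracket at $c=c^*$ is that of (10). By strong convexity, moving from $c^*$ to $c$ changes it by at most
$$-\kappa_0|c-c^*|^2+O(M^{-3/2})|c-c^*|+O(K^{-26})$$
with an absolute $\kappa_0>0$. This is at most $O(K^{-26})$ everywhere and below a negative constant on $\partial\mathcal C$. The maximum over $\mathcal C$ is thus interior and has the value (10). It remains to pass from $\mathcal C$ to $V$.

*Undamped case.* The $f_c$ fill a neighbourhood of the maximiser among the even functions of $V$. By concavity, the maximum is global among these. Since $V$ and $D$ are invariant under $t\mapsto-t$, it is global in $V$.

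*Damped case.* Include the translates $f_c(\cdot-\tau)$ with $|\tau|\le1/8$. Translation leaves $\int_I(f_c-1)_+$ unchanged. It multiplies each $\int_Ie^{\lambda_\nu t}dt=O(\beta)$ by $e^{-\lambda_\nu\tau}$. Hence
$$D(f_c(\cdot-\tau))-D(f_c)=\beta\big(\cos2\pi\tau-1+O(h^2|\tau|)\big).$$
This is at most $O(\beta h^4)$ and is negative at $|\tau|=1/8$. The maximum over $(c,\tau)$ is again interior and given by (10).

The pair $(1+h^2c_0,2\pi\tau)$ gives polar coordinates for the first mode. For each $\tau$, the pair $(c_1,c_2)$ gives linear coordinates for the second. So $(c,\tau)$ are local coordinates on $V$, and concavity makes the maximum global.

In both cases the maximiser has modulus at most $1+O(h^2)$ on $[-L-1,L+1]$. ∎

In the damped case, the first mode may also be given the damping $\delta_1=2\pi K^{-100}$. On the compact set of coefficients used above, this changes $D$ by $O(\delta_1T^2)=O(K^{-79})$. The error in (10) absorbs this, and the maximum remains interior.

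### E. Placing the edges on a parabola

Let $b\ge1$ and $|v|\le2$. The vector $c^*$ is now chosen so that, in the instance tuned to it,
$$y_j\equiv v+\ell_j^2/b+O(X^4/K)\pmod1\qquad\text{for all }j.\tag{11}$$

First tune to $c^0$, and let $\mu\asymp\xi/X$ be a rational approximation of the resulting $\chi\varepsilon$ with relative error $O(M^{-4})$. Put $\gamma=X^2K^{-4}$, so that
$$\xi^2\le\gamma\le\xi,\qquad d\mu^{-2}\asymp\gamma,\qquad M\gamma^2\xi=X^4/K.$$
Both choices below satisfy $|c^*-c^0|=O(\gamma)$. Since tuning is Lipschitz, the instance tuned to $c^*$ has $\chi\varepsilon=\mu(1+O(\gamma))$.

Write $\theta_j(c^*)=\chi\ell_j-(-1)^jw_j$. Then $w_j=O(\gamma)$, because $\theta_j(c^0)=\chi\ell_j$ for every $\varepsilon$. Moreover $y_j\equiv w_j/d\pmod1$, because $\chi/d$ is an integer.

**Damped case:** Choose
$$k_0=\Big\lfloor\frac2{b\mu}\Big\rfloor,\qquad Y=v+\Big\lfloor\frac{k_0}\mu\Big\rfloor,\qquad c^*=c^0+(dY,0,0).$$
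The equation $g_{c^*}(\theta_j)=0$ reads $\sin w_j=dYe^{-\varepsilon\theta_j}$, where $\varepsilon\theta_j=\mu\ell_j+O(\xi\gamma)$. Therefore
$$w_j/d=Y-Y\mu\ell_j+\tfrac12Y\mu^2\ell_j^2+O\big(M\gamma(\gamma^2+\xi\gamma+\xi^3)\big).$$
The error is $O(X^4/K)$. Further, $Y\equiv v\pmod1$, $Y\mu=k_0+O(\mu)$ and $Y\mu^2/2=1/b+O(\mu)$. These roundings contribute $O(\mu X^2)=O(\xi X)$, which proves (11).

**Undamped case:** Choose
$$Y=\frac2{b\mu^2},\qquad c^*=c^0+d\,(v+Y,0,Y).$$
Now $\sin w_j=dv+dY\big(1+\cos((2+\varepsilon)\theta_j)\big)$. The argument of the cosine is $\pi\ell_j+\mu\ell_j+O(\gamma)$, and $\ell_j$ is odd. Hence
$$w_j/d=v+\tfrac12Y\mu^2\ell_j^2+O\big(M\gamma(\gamma^2+\xi\gamma+\xi^4)\big),$$
which is again (11).

### F. Reading off the count

The preceding calculations lead to the main result.

**Theorem 2.** *Calculating $t_{\rm f}$ is #P-hard*

1. *for two modes, of which one or both are damped;*
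2. *for three undamped modes.*

*Both statements remain true if $\omega_1=2\pi$, $|\omega_\nu/\omega_1-\nu|\le0.01$, and only the absolute accuracy $a^{-6}$ is required.*

*Proof.* Let $b,r,H$ be as in Lemma 2. Take an even $K_0\ge\max(b,H)$ above a sufficiently large absolute constant, and put $K=K_0^{12}$ and $\sigma=K_0^{-4}$. Let $X=H/8$ in the damped case and $X=H/4$ in the undamped case. The $|\ell_j|$ then run through the odd numbers in $(0,H)$, once in the first case and twice in the second.

Given $v$, construct the instance of Section IV-E. Suppose that $t_{\rm f}$ is available within $\eta=(T-1)^{-6}$ for $a\in[T-1,T]$. By (10), this interval contains $A(T)$. An answer above $T+\eta$ implies $a>A(T)$. Any other answer implies
$$a\le A(T+2\eta)\le A(T)+6\eta$$
by (3) and Lemma 3. Bisection in $a$ therefore gives $A(T)$ within $O(X^{-6}K^{-60})$.

Since $\beta h^2\asymp X^{-2}K^{-29}$, equation (10) gives $R(c^*)$ within $O(K^{-26})$. All its other terms can be calculated to this accuracy by Section IV-A. By (6), $|g_{c^*}'(\theta_j)|=1+O(\xi)$. Thus (9) and (11) give
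$$W(v)=\sum_{0<\ell<H,\ \ell\text{ odd}}Z(v+\ell^2/b)$$
within $O(X^5/K)$.

By (8), the second difference $Z(y+\sigma)-2Z(y)+Z(y-\sigma)$ equals $\sigma^{3/2}+O(\sigma^2)$ at integers $y$. At all other multiples of $1/b$ it is $O(\sigma^2\sqrt b)$. With $v=-r/b$, the calculated value of
$$\sigma^{-3/2}\big(W(v+\sigma)-2W(v)+W(v-\sigma)\big)$$
therefore differs from the required count by
$$O\big(H\sqrt{\sigma b}+\sigma^{-3/2}X^5/K\big)=O(K_0^{-1/2}).$$
Rounding gives the count. Every step takes time polynomial in $\log K_0$. ∎

## V. Discussion

### A. Sharpness of the results

The number of switchings alone does not explain the threshold. One undamped mode can already require a number of switchings proportional to $a\omega_1$ [1], and Theorem 1 still applies. In the easy cases, the contribution of a period depends on a single quantity, either a phase or a decay factor. In the hard cases it depends on two, and the edges of the bursts follow a curve through the integer lattice.

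The lower bound cannot be raised beyond #P for a fixed number of modes. The calculation of $t_{\rm f}$ in Section III restricts the modes only when evaluating $J_T$. For any fixed $m$, a #P oracle evaluates $J_T$ as an exponentially long Riemann sum. The hard cases of Table I are therefore equivalent to counting under polynomial-time Turing reductions.

### B. Limitations

Theorem 2 relies on the binary encoding of the data. For fixed $m$, a single Taylor polynomial evaluates $J_T$ with an effort polynomial in $T\max|\lambda_\nu|$ and the number of digits, so the obstacle disappears for short segments. The hard instances have damping ratios that vanish or are exponentially small in the input length. Nothing is claimed about hardness at a fixed tolerance, or for damping ratios bounded away from zero.

Theorem 1 is a statement about complexity. Its algorithm is not proposed as a replacement for the line search of [1] on a controller.

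## VI. Conclusion and outlook

Unless P = NP, the transition time of a jerk segment can be calculated in polynomial time for all parameters up to exactly one mode with damping, and up to exactly two modes without. One further mode makes the calculation #P-hard. It remains open which accuracy separates easy from hard for two damped modes, since the exponent in $a^{-6}$ has not been optimised.

## Appendix A: Proof of Lemma 1

Add $2^{-n-3}s^e$ to $Q$, where $e=\deg_sQ+2$. The leading coefficient in $s$ is then constant. Next add a constant from $[0,2^{-n-3}]$ such that $Q(0,\cdot)$ has simple roots different from $0$ and $1$. At most $e+1$ constants fail. These steps change $\Phi$ by at most $2^{-n-2}$, and
$$\Delta(y)=Q(y,0)\,Q(y,1)\operatorname{disc}_sQ(y,s)$$
is now a nonzero polynomial of polynomial size.

Choose $l_0=2^{-\rm poly}$ so that $\Phi$ varies by at most $2^{-n-2}$ on intervals of length $l_0$. Approximate the complex roots of $\Delta$ within $l_0$, which takes polynomial time [16]. Starting from $[0,1]$, halve every interval of length $l>l_0$ whose midpoint is within $11l$ of an approximate root. Only $O(\deg\Delta)$ intervals of each length are halved, so the final partition has polynomial size. On its intervals of length at most $l_0$, a constant approximates $\Phi$.

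For any other interval, the disc of radius $10l$ about the midpoint contains no root of $\Delta$. On this disc, the roots of $Q(y,\cdot)$ are holomorphic in $y$ and bounded by $2^{\rm poly}$. For real $y$ they neither collide nor pass through $0$ or $1$. Hence $\Phi$ is a fixed signed sum of values of a primitive of $Q(y,\cdot)$ at $0$, $1$ and some of these roots. It extends holomorphically to the disc with bound $2^{\rm poly}$.

By Cauchy's estimate, interpolation at $k$ equidistant points of the interval has error at most $2^{\rm poly}9^{-k}$. A polynomial $k$ suffices. The values at the nodes are obtained by univariate root finding, and interpolation amplifies their errors by at most $2^k$. ∎

## Appendix B: Proof of Lemma 2

The construction follows [11], with the number of solutions and their parity tracked. For positive integers $w_1,\dots,w_k$, it is #P-hard to count the $e\in\{\pm1\}^k$ with $\sum e_iw_i=0$. This is the counting version of Partition; see [17] for count-preserving reductions.

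Let $Q$ be the least power of $3$ exceeding $\sum w_i$. Let $p_i$ be the $i$-th prime above $3$, let $q_i$ be its least power with $q_i\ge16kQ$, and put $\Pi=\prod q_i$. Choose $\vartheta_i=t_i\Pi/q_i$ with $1\le t_i\le4Q$ such that

- $\vartheta_i\equiv w_i\pmod Q$;
- $\vartheta_1$ is odd and the other $\vartheta_i$ are even;
- $p_i$ does not divide $t_i$.

The first two conditions fix $t_i$ modulo $2Q$, and at least one of the two candidates meets the third. Then $\Theta=\sum\vartheta_i\le\Pi/4$. Let $H$ be the least multiple of $8$ above $\Theta$, so that $H+\Theta\le\Pi$.

Modulo the odd prime power $q_i$, the number $\Theta\equiv\vartheta_i$ is a unit. Hence $\ell^2\equiv\Theta^2\pmod\Pi$ holds exactly when $\ell\equiv\sum e_i\vartheta_i\pmod\Pi$ for some sign vector $e$, which is then unique. For $|\ell|<H$ this congruence is an equality. All these sums are odd and lie in $(-H,H)$. Such a sum satisfies $Q^2\mid\ell^2$ exactly when $\sum e_iw_i=0$.

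Take $b=\Pi Q^2$, and choose $r$ with $r\equiv\Theta^2\pmod\Pi$ and $r\equiv0\pmod{Q^2}$. The count in Lemma 2 is then half the number of sign vectors with $\sum e_iw_i=0$. ∎
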